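\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{fullpage,cite}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\dist}{\mathbf{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\poly}{\mathrm{poly}}
\DeclareMathOperator*{\Min}{minimize\quad}
\newcommand{\st}{\mbox{subject to}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}

\begin{document}

\title{Sharp approximation ratios for linearized Bregman iterations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On noisy data, linearized Bregman iterations are either stopped early or run against a noise ball. Neither version solves the associated constrained problem in general, and we determine how far from optimal they can be. For every strongly convex regularizer, every matrix and all data, the $K$-th iterate of the classical method has regularizer value at most $(1+\frac1K)(1+\frac13+\dots+\frac1{2K-1})$ times the least value attainable with the same residual norm. This constant is exact for every $K$. Without its first factor, it is the exact constant for the Bregman iteration. For the limit of the method run against a Euclidean noise ball with a constant step-size, the ratio is at most $\frac12\ln(1+\Lambda)+O(1)$, where $\Lambda$ measures the relative size of the nonsmooth part of the regularizer. The coefficient $\frac12$ is optimal, already for the augmented $\ell_1$ norm and three measurements. For $\ell_1$ and $\ell_\infty$ noise balls, and for the exact step-size, the worst-case ratio is instead of order $\sqrt\Lambda$. Averaging the classical iterates reduces their ratio to $2$.
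\end{abstract}

\section{Introduction}

The linearized Bregman iterations (LBreI) of \cite{yogd} minimize a strongly convex regularizer $\omega$ subject to $Ax=b$, where $A\in\RR^{m\times n}$; see \cite{cos,yin}. The standard example is
\begin{equation}\label{aug}
\omega(x)=\lambda\|x\|_1+\tfrac12\|x\|^2,
\end{equation}
and its matrix analogue gives singular value thresholding \cite{svt}. When $b$ is noisy, the problem that one wants to solve is
\begin{equation}\label{model}
\Min \omega(x),~~\st~~Ax\in Q:=\{u:\|u-b\|_\diamond\le\sigma\},
\end{equation}
with the $\ell_2$, $\ell_\infty$ or $\ell_1$ norm for Gaussian, uniform or impulsive noise. For this model, Lorenz, Sch\"opfer and Wenger \cite{lsw} proposed the scheme
\begin{equation}\label{LB}
x_{k+1}^*=x_k^*-t_kA^T\big(Ax_k-\mathcal P_Q(Ax_k)\big),\qquad x_{k+1}=\nabla\omega^*(x_{k+1}^*).
\end{equation}
The classical LBreI is the case $Q=\{b\}$, which on noisy data is stopped early.

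It is shown in \cite{lsw} that \eqref{LB} converges to a feasible point $x_\infty$, with the remark that nothing guarantees optimality. Dai, Deng and Zhang \cite{ddz} placed \eqref{LB} in a cut-and-project framework for bilevel optimization and found conditions under which the limit is the optimal solution $\bar x$. These conditions fail for \eqref{model}. In their experiments $\omega(x_\infty)>\omega(\bar x)$, although the signal can still be recovered accurately. This leaves the following question:
\begin{quote}
\textit{How far from optimal is the point that LBreI actually returns on noisy data?}
\end{quote}
Equivalently, how closely does LBreI follow the Pareto curve \cite{vdbf} between residual and regularizer?

Several lines of work come near this question. The theory of iterative regularization \cite{obgxy,fg,mrvv,jw} estimates the distance to a true signal. Its rates rest on source conditions, and its discrepancy rules stop at residual $c\sigma$ with $c>1$, so that the iterate is allowed a larger residual than its competitor. Paik, Zhou, Telgarsky and Tibshirani \cite{pztt} compare mirror descent with penalized minimization. For $\omega=\frac12\|\cdot\|^2$, their Corollary 2 gives $\omega(x_\infty)\le4\omega(\bar x)$. For other $\omega$, their Corollary 3 needs a quadratic upper bound on the Bregman distance from the initial point, which \eqref{aug} does not have. Time averages of related flows agree with the Lasso path under monotonicity assumptions \cite{orxyy,berthier}, and otherwise obey an instance-dependent error bound \cite{berthier}. We know of no earlier bound for nonsmooth regularizers that compares values at the same residual and is uniform in $A$ and $b$.

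We answer the question with matching upper and lower bounds. The regularizer is normalized to have minimum zero, and the iteration starts at its minimizer. We write
\[
C_K:=1+\frac13+\dots+\frac1{2K-1}=\frac12\ln K+O(1).
\]
The parameter $\Lambda$ is defined in \eqref{Lambda}; for \eqref{aug} it is at most $4n\lambda/\|\bar x\|_1$. Our contributions are as follows.
\begin{itemize}
\item The worst-case ratio between $\omega(x_K)$ and $\min\{\omega(x):\|Ax-b\|\le\|Ax_K-b\|\}$ is exactly $(1+\frac1K)C_K$ for the classical LBreI. It is exactly $C_K$ for the Bregman iteration of \cite{obgxy} (Theorems \ref{thLB}, \ref{thB} and \ref{lowK}). In particular, each of the first million iterates is within a factor $8$ of the Pareto curve.

\item For Gaussian noise and every constant step-size in the convergence range of \cite{ddz}, we have $\omega(x_\infty)/\omega(\bar x)\le\frac12\ln(1+\Lambda)+O(1)$. The coefficient $\frac12$ cannot be reduced, even for \eqref{aug} with $m=3$ (Theorems \ref{thlim} and \ref{lowl1}). A recovery estimate at the exact noise level follows (Corollary \ref{correc}).

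\item Over the whole cut-and-project framework the ratio is at most $5+\sqrt{2\Lambda}$. This order is attained for uniform noise and for impulsive noise. With the exact step-size it is attained even for Gaussian noise (Theorems \ref{thgen} and \ref{lowsqrt}).

\item The running average of the classical iterates is always within a factor $2$ of the Pareto curve (Theorem \ref{thavg}).
\end{itemize}

Section \ref{sec2} collects preliminaries. Section \ref{sec3} formulates the problem and proves the key lemmas. The upper bounds are in Section \ref{sec4}, and the instances that match them are in Section \ref{sec5}.

\section{Preliminaries}\label{sec2}

\subsection{Notation}
The Euclidean norm and the spectral norm are both written $\|\cdot\|$, and $\mathcal P_Q$ is the orthogonal projection onto $Q$. We put $a_+=\max\{a,0\}$ and $C_0=0$, and $e_i$ denotes a coordinate vector. For \eqref{aug}, the map $\nabla\omega^*$ is the soft shrinkage $\mathcal S_\lambda(z)=(|z|-\lambda)_+\,\mathrm{sign}(z)$.

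\subsection{Convex analysis tools}
Throughout, $\omega:\RR^n\to\RR$ is strongly convex with modulus $\mu>0$. Its conjugate $\omega^*$ has a $\frac1\mu$-Lipschitz gradient, and $x=\nabla\omega^*(x^*)$ if and only if $x^*\in\partial\omega(x)$. The next facts are standard; see \cite{bc} for (i) and \cite[Theorem 1]{pztt} for (ii).

\begin{lemma}\label{lemconv}
Let $F$ be convex with an $\ell$-Lipschitz gradient.
\begin{enumerate}
\item[(i)] We have $\ip{\nabla F(y)-\nabla F(y')}{y-y'}\ge\frac1\ell\|\nabla F(y)-\nabla F(y')\|^2$, and $y\mapsto y-\tau\nabla F(y)$ is nonexpansive for $0\le\tau\le2/\ell$.
\item[(ii)] If $y_{k+1}=y_k-\tau_k\nabla F(y_k)$ with $0<\tau_k\le1/\ell$, then $F(y_j)-F(w)\le\|y_0-w\|^2/(2\sum_{k<j}\tau_k)$ for all $w$ and $j\ge1$.
\end{enumerate}
\end{lemma}

\subsection{Bregman distance tools}
For $v^*\in\partial\omega(v)$, let $D_\omega^{v^*}(u,v)=\omega(u)-\omega(v)-\ip{v^*}{u-v}$. For any $u^*\in\partial\omega(u)$,
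\begin{equation}\label{twoside}
\frac\mu2\|u-v\|^2\le D_\omega^{v^*}(u,v)=\omega^*(v^*)-\omega^*(u^*)-\ip{u}{v^*-u^*}\le\frac1{2\mu}\|u^*-v^*\|^2 .
\end{equation}
Along an iteration we abbreviate $D_k(x):=D_\omega^{x_k^*}(x,x_k)$.

Let $f$ be convex with an $L$-Lipschitz gradient and a nonempty set $\overline X$ of minimizers. The cut-and-project method of \cite{ddz} is
\begin{equation}\label{CP}
x_{k+1}^*=x_k^*-t_k\nabla f(x_k),\qquad x_{k+1}=\nabla\omega^*(x_{k+1}^*).
\end{equation}
A step-size $t_k>0$ is \emph{exact} if $\ip{\nabla f(x_k)}{x_k-x_{k+1}}=\frac1L\|\nabla f(x_k)\|^2$. Then $x_{k+1}$ is the Bregman projection of $x_k$ onto the corresponding cutting halfspace.

\begin{lemma}[{\cite[Lemma 3.1 and Theorem 4.1]{ddz}}]\label{lemddz}
Let the step-sizes in \eqref{CP} be exact, or constant in $(0,2\mu/L)$. Then $D_k(x)$ is nonincreasing in $k$ for every $x\in\overline X$, and $x_k$ converges to a point $x_\infty\in\overline X$.
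\end{lemma}

\section{The approximation framework}\label{sec3}

\subsection{The problem formulation}
We assume that $x_0$ minimizes $\omega$, that $\omega(x_0)=0$, and that $x_0^*=0$. This is the usual initialization for \eqref{aug}. Any other one reduces to it on replacing $\omega$ by $D_0$.

Let $\bar x$ minimize $\omega$ over $\overline X$. We assume that \eqref{model} is feasible whenever we refer to its solution. It then corresponds to $f(x)=\frac12\dist^2(Ax,Q)$ with any $L\ge\|A\|^2$, and \eqref{CP} becomes \eqref{LB}. The Pareto curve for the Euclidean residual is
\[
V(s):=\min\{\omega(x):\|Ax-b\|\le s\}.
\]
For bounds that do not depend on the number of iterations, we use the condition
\begin{equation}\label{M}
\|(u^*-\mu u)-(v^*-\mu v)\|\le M\qquad\text{for all }u^*\in\partial\omega(u),\ v^*\in\partial\omega(v).
\end{equation}
It holds if $\omega-\frac\mu2\|\cdot\|^2$ is $\frac M2$-Lipschitz, and it is unchanged when an affine function is added to $\omega$. For \eqref{aug} we have $\mu=1$ and $M=2\lambda\sqrt n$. If $\omega(\bar x)=0$, then $x_0\in\overline X$ and \eqref{CP} does not move. Otherwise we set
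\begin{equation}\label{Lambda}
\Lambda:=\frac{M^2}{\mu\,\omega(\bar x)}.
\end{equation}

\subsection{Sketch of idea}
For a Euclidean ball $Q$ we have $x_K^*=A^Ty_K$, where $y_K$ is a weighted sum of past residuals. If $y_K$ points along the last residual, then $x_K$ lies on the Pareto curve. So we must bound the angle between the last residual and the average one. Convexity lets the residual turn only if its norm decreases, at a cost quadratic in the angle. Hence $N$ small turns on $N$ different time scales can produce a squared angle of order $N^2$ at a cost of order $N$. The ratio is therefore governed by the number of time scales, which is of order $\ln K$, and under \eqref{M} at most of order $\ln\Lambda$.

We make this precise by passing from the full average to the last residual through tail averages. This device comes from the last-iterate analysis of subgradient methods \cite{sz}, where a logarithm is also unavoidable \cite{hlpr,zg}. There it is applied to function values. Here it is applied to the residual vectors, with a potential that also bounds the optimal value from below.

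\subsection{The dual scheme and descent lemma}
Let $Q$ be the Euclidean ball with center $b$ and radius $\sigma\ge0$. Put $r_k=b-Ax_k$ and $\rho_k=\|r_k\|^2$. Then \eqref{LB} reads
\begin{equation}\label{dual}
y_0=0,\qquad y_{k+1}=y_k+\tau_kr_k,\qquad x_k^*=A^Ty_k,\qquad x_k=\nabla\omega^*(x_k^*),
\end{equation}
where $\tau_k=t_k$ for $\sigma=0$ and $\tau_k=t_k(1-\sigma/\|r_k\|)_+$ otherwise. As in \cite{yin}, this is gradient descent on $F(y)=\omega^*(A^Ty)-\ip by$, whose gradient is $\frac L\mu$-Lipschitz. The system $Ax=b$ need not be consistent. Let $E_k:=-F(y_k)=\omega(x_k)+\ip{y_k}{r_k}$. For any $x$ with residual $r=b-Ax$,
\begin{equation}\label{Dk}
D_k(x)=\omega(x)-E_k+\ip{y_k}{r}\ge\frac{\mu}{2L}\|r-r_k\|^2 .
\end{equation}
In particular,
\begin{equation}\label{Dkj}
D_k(x_j)=E_j-E_k+\ip{y_k-y_j}{r_j}.
\end{equation}

\begin{lemma}[Descent lemma]\label{lemdesc}
Consider \eqref{dual}, and let $x$ be any point, with residual $r$.
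\begin{enumerate}
\item[(i)] If $0\le\tau_k\le2\mu/L$, then $\rho_{k+1}\le\rho_k$.
\item[(ii)] If $0\le\tau_k\le\mu/L$, then $E_{k+1}-E_k\ge\frac{\tau_k}2(\rho_k+\rho_{k+1})$ and
\[
D_{k+1}(x)\le D_k(x)-\tfrac{\tau_k}2\big(\|r_k-r\|^2+\rho_{k+1}-\|r\|^2\big).
\]
\item[(iii)] Let $t_k=t$, $\theta=tL/(2\mu)$ and $d_k=(\|r_k\|-\sigma)_+$. Then
\[
D_{k+1}(x)\le D_k(x)-(1-\theta)td_k^2-td_k(\sigma-\|r\|).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
We may assume $\tau_k>0$. Lemma \ref{lemconv}(i) gives $\tau_k\ip{r_k}{r_k-r_{k+1}}\ge\frac\mu L\|r_k-r_{k+1}\|^2$. This proves (i), because $\rho_k-\rho_{k+1}=2\ip{r_k}{r_k-r_{k+1}}-\|r_k-r_{k+1}\|^2$. If $\tau_k\le\mu/L$, then \eqref{Dk} and \eqref{Dkj} give
\[
E_{k+1}-E_k=\tau_k\ip{r_k}{r_{k+1}}+D_k(x_{k+1})\ge\tfrac{\tau_k}2(\rho_k+\rho_{k+1}).
\]
In case (iii) we have $\tau_k\|r_k\|=td_k$, and smoothness of $F$ gives $E_{k+1}-E_k\ge td_k\|r_k\|-\theta td_k^2$. Substituting these bounds into $D_{k+1}(x)-D_k(x)=E_k-E_{k+1}+\tau_k\ip{r_k}r$ completes the proof.
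\end{proof}

\subsection{Tail averages and the gap lemma}
Given vectors $r_k$ and weights $\nu_k>0$ for $k\le K$, define
\[
S_j=\sum_{k=j}^K\nu_k,\qquad h_j=\frac1{S_j}\sum_{k=j}^K\nu_kr_k,\qquad q_j=\frac1{S_j}\sum_{k=j}^K\nu_k\|r_k\|^2,
\]
\[
\Phi_j=2q_j-\|h_j\|^2-\|r_K\|^2,\qquad \Gamma_l=\sum_{j=1}^{l-1}\frac{\nu_j}{S_j+S_{j+1}} .
\]
For equal weights, $1+\Gamma_K=C_K$.

\begin{lemma}[Tail averages]\label{lemtail}
Suppose that
\begin{equation}\label{tail}
\sum_{k=j+1}^K\nu_k\ip{r_k}{r_j-r_k}\ge0,\qquad 1\le j<K.
\end{equation}
Then $\Phi_1\ge0$, and for $1\le l\le K$,
\[
\|h_l\|\ge\|r_K\|,\qquad \|h_1-h_l\|^2\le\Gamma_l\Phi_1,\qquad \Gamma_l\le\tfrac12\ln(S_1/S_l).
\]
\end{lemma}
\begin{proof}
Fix $1\le j<K$ and put $p=\nu_j/S_j$ and $d=r_j-h_{j+1}$, so that $h_j=h_{j+1}+pd$. Condition \eqref{tail} says that $\ip{r_j}{h_{j+1}}\ge q_{j+1}$. Since $q_{j+1}\ge\|h_{j+1}\|^2$, we get $\ip d{h_{j+1}}\ge0$, and hence $\|h_j\|\ge\|h_{j+1}\|$. As $h_K=r_K$, the first inequality follows. Next,
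\begin{align*}
\Phi_j-\Phi_{j+1}&=2p(\|r_j\|^2-q_{j+1})-2p\ip d{h_{j+1}}-p^2\|d\|^2\\
&\ge2p\ip d{r_j}-2p\ip d{h_{j+1}}-p^2\|d\|^2\\
&=p(2-p)\|d\|^2=\frac{S_j+S_{j+1}}{\nu_j}\|h_j-h_{j+1}\|^2 .
\end{align*}
Since $\Phi_K=0$, every $\Phi_j$ is nonnegative. The triangle and Cauchy--Schwarz inequalities give $\|h_1-h_l\|^2\le\Gamma_l(\Phi_1-\Phi_l)\le\Gamma_l\Phi_1$. For the last claim, apply $z\le\frac12\ln\frac{1+z}{1-z}$ to $z=(S_j-S_{j+1})/(S_j+S_{j+1})$.
\end{proof}

\begin{lemma}[Gap lemma]\label{lemgap}
Consider \eqref{dual} with $\mu/L\ge\tau_0\ge\dots\ge\tau_{K-1}>0$. Take the weights $\nu_k=\tau_k$ for $0\le k<K$ and $\nu_K=\tau_0$. Let $V=V(\|r_K\|)$ and $\hat x_l=S_l^{-1}\sum_{k=l}^K\nu_kx_k$. Then
\begin{equation}\label{gap}
\omega(x_K)\le\frac{S_0}{S_1}(1+\Gamma_l)V+\ip{x_K^*}{x_K-\hat x_l},\qquad1\le l\le K.
\end{equation}
\end{lemma}
\begin{proof}
We first verify \eqref{tail}. By \eqref{Dkj} and Lemma \ref{lemdesc}(ii),
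\begin{equation}\label{star}
2D_K(x_j)+\sum_{k=j}^{K-1}\tau_k\|r_j-r_k\|^2\le\sum_{k=j}^{K-1}\tau_k(\rho_j-\rho_{k+1}).
\end{equation}
By \eqref{Dk}, the left side is at least $\sum_{k=j}^K\nu_k\|r_j-r_k\|^2$. The right side is at most $\sum_{k=j}^K\nu_k(\rho_j-\rho_k)$, because $\sum_{k=j}^{K-1}\tau_k(\rho_k-\rho_{k+1})\le\nu_K(\rho_j-\rho_K)$. Expanding the squares gives \eqref{tail}.

Next we bound $V$ from below. Let $z$ attain $V$ and put $r=b-Az$. Then $\|r\|=\|r_K\|$: otherwise $z$ would be the unconstrained minimizer $x_0$, contradicting $\rho_0\ge\rho_K$. Summing Lemma \ref{lemdesc}(ii) gives
\begin{equation}\label{budget}
2D_K(z)+\sum_{k<K}\tau_k\|r_k-r\|^2+\sum_{k<K}\tau_k(\rho_{k+1}-\rho_K)\le2V.
\end{equation}
By \eqref{Dk}, the first two terms add up to at least
\[
\sum_{k=0}^K\nu_k\|r_k-r\|^2\ge\sum_{k=0}^K\nu_k\|r_k-h_0\|^2=S_1\Big(q_1-\|h_1\|^2+\frac{S_0}{\nu_0}\|h_0-h_1\|^2\Big).
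\]
The third term is at least $S_1(q_1-\rho_K)$, since the step-sizes are nonincreasing. Thus $\Phi_1+\frac{S_0}{\nu_0}\|h_0-h_1\|^2\le2V/S_1$. Lemma \ref{lemtail} and the Cauchy--Schwarz inequality now yield
\begin{equation}\label{h0l}
\|h_0-h_l\|^2\le\Big(\|h_0-h_1\|+\sqrt{\Gamma_l\Phi_1}\Big)^2\le\Big(\frac{\nu_0}{S_0}+\Gamma_l\Big)\frac{2V}{S_1}.
\end{equation}

Finally we bound the gap. Since $\|r\|=\|r_K\|$, we have $D_K(z)\ge\frac{\nu_K}2\|r-r_K\|^2=-\nu_K\ip{r_K}{r-r_K}$. Using $y_K+\nu_Kr_K=S_0h_0$, we obtain
\begin{align*}
\omega(x_K)-V&=\ip{y_K}{r-r_K}-D_K(z)\le S_0\ip{h_0}{r-r_K}\\
&=S_0\ip{h_0}{r-h_l}+\nu_K\ip{r_K}{h_l-r_K}+\ip{y_K}{h_l-r_K}\\
&\le\frac{S_0}2\|h_0-h_l\|^2-\frac{S_0-\nu_K}2\big(\|h_l\|^2-\rho_K\big)+\ip{x_K^*}{x_K-\hat x_l}.
\end{align*}
The last line uses $2\ip{h_0}r\le\|h_0\|^2+\rho_K$ and $2\ip{r_K}{h_l}\le\rho_K+\|h_l\|^2$. The subtracted term is nonnegative by Lemma \ref{lemtail}, so \eqref{h0l} gives \eqref{gap}.
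\end{proof}

\section{Optimality analysis}\label{sec4}

\subsection{The ratio after finitely many iterations}

\begin{theorem}[Classical LBreI]\label{thLB}
Let $\{x_k\}$ be generated by \eqref{LB} with $Q=\{b\}$ and a constant step-size $t\in(0,\mu/L]$. Then for every $K\ge1$,
\[
\omega(x_K)\le\Big(1+\frac1K\Big)C_K\cdot V(\|Ax_K-b\|).
\]
\end{theorem}
\begin{proof}
Take $l=K$ in \eqref{gap}. Then $\hat x_K=x_K$, $S_0/S_1=1+1/K$ and $1+\Gamma_K=C_K$.
\end{proof}

The same argument covers the Bregman iteration of \cite{obgxy}, which needs no strong convexity. For a convex function $R:\RR^n\to[0,\infty)$, a step-size $t>0$ and $y_0=0$, this iteration is
\begin{equation}\label{BI}
x_k\in\arg\min_x\Big\{R(x)-\ip{y_{k-1}}{Ax}+\frac t2\|Ax-b\|^2\Big\},\qquad y_k=y_{k-1}+t(b-Ax_k).
\end{equation}

\begin{theorem}[Bregman iteration]\label{thB}
If $x_1,\dots,x_K$ satisfy \eqref{BI}, then $R(x_K)\le C_KR(x)$ for every $x$ with $\|Ax-b\|\le\|Ax_K-b\|$.
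\end{theorem}
\begin{proof}
Put $r_k=b-Ax_k$, $E_0=0$ and $E_k=R(x_k)+\ip{y_k}{r_k}$. Since $R\ge0$ and $A^Ty_k\in\partial R(x_k)$ for $k\ge1$,
\begin{equation}\label{sub}
R(u)\ge E_k-\ip{y_k}{b-Au}\qquad\text{for all }u\text{ and all }k\ge0.
\end{equation}
Taking $u=x_{k+1}$ gives $E_{k+1}-E_k\ge t\|r_{k+1}\|^2$. Taking $u=x_j$ and $k=K$ gives $E_K-E_j\le t\sum_{k>j}\ip{r_k}{r_j}$. Hence \eqref{tail} holds with $\nu_k=t$. Moreover, $E_K\ge Ktq_1$ and $y_K=Kth_1$.

Let $U=E_K-\frac{Kt}2(\|h_1\|^2+\|r_K\|^2)$. By \eqref{sub}, $R(x)\ge U\ge\frac{Kt}2\Phi_1$. Lemma \ref{lemtail} then gives
\[
R(x_K)=U+\tfrac{Kt}2\|h_1-r_K\|^2\le(1+\Gamma_K)U\le C_KR(x).\qedhere
\]
\end{proof}

\subsection{The ratio of the limit for Gaussian noise}
In this subsection we assume \eqref{M}. Define
\[
\Psi(v):=v\Big(6+\frac12\ln\Big(1+\frac{M^2}{\mu v}\Big)\Big),\qquad\Psi(0):=0.
\]
This function is increasing on $[0,\infty)$.

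\begin{lemma}\label{lemunif}
Under the assumptions of Lemma \ref{lemgap}, $\omega(x_K)\le\Psi(V)$.
\end{lemma}
\begin{proof}
We keep the notation of that lemma and its proof. By \eqref{budget} and \eqref{twoside}, both $x_0$ and $x_K$ are within $\sqrt{2V/\mu}$ of $z$. This settles the case $V=0$. Otherwise put $\Lambda'=M^2/(\mu V)$. Condition \eqref{M} gives
\[
\|x_K^*\|^2\le\big(M+2\sqrt{2\mu V}\big)^2\le\mu V(2\Lambda'+16).
\]
Let $\varepsilon=1/(4\Lambda'+33)$ and $T_j=\sum_{k=j}^{K-1}\tau_k$. Let $l$ be the first index with $T_l\le\varepsilon T_0$, so that $1\le l\le K$. The terms $k<l$ of the last sum in \eqref{budget} give $(1-\varepsilon)T_0(\rho_l-\rho_K)\le2V$. Hence, for $l\le j\le K$, inequality \eqref{star} yields
\[
\mu\|x_j-x_K\|^2\le T_j(\rho_j-\rho_K)\le\varepsilon T_0(\rho_l-\rho_K)\le\frac{2\varepsilon V}{1-\varepsilon}=\frac V{2\Lambda'+16}.
\]
Therefore $\ip{x_K^*}{x_K-\hat x_l}\le V$.

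Put $u=S_1/\nu_0=S_1/S_K\ge1$. Then $\frac{\nu_0}{S_1}(1+\Gamma_l)\le(1+\frac12\ln u)/u\le1$, so \eqref{gap} gives $\omega(x_K)\le(3+\Gamma_l)V$. If $l=1$, then $\Gamma_l=0$. If $l\ge2$, the last summand of $\Gamma_l$ is at most $\frac13$, because $S_l\ge\nu_K\ge\nu_{l-1}$. Also $S_1/S_{l-1}\le T_1/T_{l-1}\le1/\varepsilon$. In either case
\[
\Gamma_l\le\tfrac13+\tfrac12\ln(4\Lambda'+33)\le3+\tfrac12\ln(1+\Lambda').\qedhere
\]
\end{proof}

\begin{theorem}[Gaussian noise]\label{thlim}
Let $Q$ be a Euclidean ball of radius $\sigma>0$, and run \eqref{LB} with a constant step-size $t\in(0,2\mu/L)$. Then
\[
\frac{\omega(x_\infty)}{\omega(\bar x)}\le\frac12\ln(1+\Lambda)+c_t,
\]
where $c_t=6$ if $t\le\mu/L$, and $c_t=24\mu/(2\mu-tL)$ otherwise.
\end{theorem}
\begin{proof}
Write $\bar V=\omega(\bar x)$ and $\bar r=b-A\bar x$, and use $\theta$ and $d_k$ from Lemma \ref{lemdesc}. By part (i) of that lemma, $d_k$ and $\tau_k$ are nonincreasing. The Lipschitz continuity of $\nabla F$ gives
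\begin{equation}\label{move}
\|r_{k+1}-r_k\|\le2\theta d_k.
\end{equation}
Let $k_1\le\infty$ be the first index with $d_k=0$. From then on the iteration is stationary.

If $t\le\mu/L$, then \eqref{move} shows that $\|r_k\|\ge\sigma$ for all $k$. Lemma \ref{lemunif} gives $\omega(x_k)\le\Psi(V(\|r_k\|))\le\Psi(\bar V)$ for every finite $k\le k_1$, and the claim follows.

For larger $t$, put $W=\bar V/(1-\theta)$. Lemma \ref{lemdesc}(iii) with $x=\bar x$ gives $\sum_ktd_k^2\le W$. Since $\|y_{k+1}\|\le\sum_{i\le k}td_i$, we get
\begin{equation}\label{dy}
d_k\|y_{k+1}\|\le W.
\end{equation}
Let $j$ be the first index with $\|r_j\|\le2\sigma$. It exists by Lemma \ref{lemddz}, and $\sigma\|y_j\|\le W$ by \eqref{dy}. For $k\ge j$, formula \eqref{Dk} gives
\[
\omega(x_k)-\bar V=D_j(x_k)-D_j(\bar x)+\ip{y_j}{\bar r-r_k}\le D_j(x_k)+3W.
\]
The points $x_j,x_{j+1},\dots$ are the iterates of \eqref{dual} for the regularizer $D_j$, which satisfies \eqref{M}. Their step-sizes are at most $t/2\le\mu/L$. For $j\le k<k_1$ we have $\|\bar r\|\le\|r_k\|$, so Lemma \ref{lemunif} gives $D_j(x_k)\le\Psi(D_j(\bar x))\le\Psi(\bar V)$. This bounds $\omega(x_\infty)$ when $k_1=\infty$, and the case $k_1=j$ is immediate. If $j<k_1<\infty$, we add the last step. For $k=k_1-1$, \eqref{move} and \eqref{dy} give
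\[
\omega(x_{k+1})-\omega(x_k)\le\ip{y_{k+1}}{r_k-r_{k+1}}\le2W.
\]
In all cases $\omega(x_\infty)\le\Psi(\bar V)+\bar V+5W$. It remains to note that $7+5/(1-\theta)\le12/(1-\theta)=c_t$.
\end{proof}

Restarting this bound at a suitable index gives a recovery estimate, with no safety factor in the noise level.

\begin{corollary}\label{correc}
In the setting of Theorem \ref{thlim}, let $t\le\mu/L$. Suppose that $\|Ax^\dagger-b\|\le\sigma$ and $A^Tw\in\partial\omega(x^\dagger)$. With $\delta=\sigma\|w\|+t\sigma^2$,
\[
D_\omega^{A^Tw}(x_\infty,x^\dagger)\le\Psi(3\delta)+4\delta.
\]
\end{corollary}
\begin{proof}
If $w=0$, then $x^\dagger=x_0=x_\infty$, so let $w\ne0$. Put $r^\dagger=b-Ax^\dagger=-\nabla F(w)$ and $\Theta_k=\sum_{i<k}\tau_i$. Lemma \ref{lemconv}(i) gives $\|y_k-w\|\le\|w\|+\sigma\Theta_k$. Let $j\le\infty$ be the first index with $\sigma\Theta_j\ge\|w\|$. Then $\sigma\|y_i-w\|\le2\delta$ for every finite $i\le j$. For all $i$ and $k$,
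\[
D_\omega^{A^Tw}(x_k,x^\dagger)=D_i(x_k)-D_i(x^\dagger)+\ip{y_i-w}{r^\dagger-r_k}.
\]
If $j=\infty$, take $i=k\to\infty$ to get the bound $4\delta$. Otherwise take $i=j$ and $k\to\infty$. Theorem \ref{thlim} for the regularizer $D_j$ gives $D_j(x_\infty)\le\Psi(D_j(x^\dagger))$. Finally, \eqref{twoside} and Lemma \ref{lemconv}(ii) give
\[
D_j(x^\dagger)=F(y_j)-F(w)+\ip{y_j-w}{r^\dagger}\le\tfrac12\sigma\|w\|+2\delta\le3\delta.\qedhere
\]
\end{proof}

The bound is $O(\sigma\ln\frac1\sigma)$ as $\sigma\to0$. For comparison, the exact solution satisfies $D_\omega^{A^Tw}(\bar x,x^\dagger)\le2\sigma\|w\|$. For \eqref{aug}, the distance in the corollary dominates $\sum_i(\lambda-|(A^Tw)_i|)\,|x_{\infty,i}|$, summed over the indices outside the support of $x^\dagger$.

\subsection{The ratio of the limit in general}

\begin{theorem}\label{thgen}
Assume \eqref{M}. For every $f$ and every step-size rule in Lemma \ref{lemddz},
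\[
\omega(x_\infty)\le(5+\sqrt{2\Lambda})\,\omega(\bar x).
\]
\end{theorem}
\begin{proof}
Let $\bar V=\omega(\bar x)$. By Lemma \ref{lemddz} and \eqref{twoside}, $\|x_k-\bar x\|\le\sqrt{2\bar V/\mu}$ for all $k\ge0$. Hence $\|x_k^*\|\le M+2\sqrt{2\mu\bar V}$ by \eqref{M}. Now use $\omega(x_k)\le\bar V+\|x_k^*\|\,\|x_k-\bar x\|$.
\end{proof}

\subsection{Averaged iterates}

\begin{theorem}\label{thavg}
In the setting of Theorem \ref{thLB}, let $\tilde x_K=\frac1K\sum_{k=1}^Kx_k$. Then for every $x$,
\begin{equation}\label{avg}
\omega(\tilde x_K)+\frac{(K+1)t}2\|A\tilde x_K-b\|^2\le2\omega(x)+\frac{(K+1)t}2\|Ax-b\|^2 .
\end{equation}
In particular, $\omega(\tilde x_K)\le2V(\|A\tilde x_K-b\|)$.
\end{theorem}
\begin{proof}
Dividing $\omega$ and $y_k$ by $t$, we may assume $t=1\le\mu/L$. Put $r=b-Ax$, $g_k=r_k-r$ and $Z_k=g_1+\dots+g_k$. By \eqref{Dk}, $D_k(x)\ge\frac12\|g_k\|^2$. Summing Lemma \ref{lemdesc}(ii) therefore gives, for $k\ge1$,
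\begin{equation}\label{rZ}
\ip r{Z_k}\le\omega(x)-\tfrac12\|g_0\|^2-\|g_k\|^2 .
\end{equation}
Since $y_k=kr+g_0+Z_{k-1}$, we also have
\[
\omega(x_k)=\omega(x)-D_k(x)-\ip{y_k}{g_k}\le\omega(x)-\tfrac12\|Z_k\|^2+\tfrac12\|Z_{k-1}\|^2-\ip{kr+g_0}{g_k}.
\]
Sum this over $1\le k\le K$, and use \eqref{rZ} together with $\sum_kkg_k=(K+1)Z_K-\sum_kZ_k$. We obtain
\[
\sum_{k=1}^K\omega(x_k)\le2K\omega(x)-(K+1)\ip r{Z_K}-\tfrac12\|Z_K\|^2-\Big[\ip{g_0}{Z_K}+\tfrac K2\|g_0\|^2+\sum_{k=1}^K\|g_k\|^2\Big].
\]
The bracket is at least $(-\frac1{2K}+\frac1K)\|Z_K\|^2$. So the right side is at most
\[
2K\omega(x)-\tfrac{K(K+1)}2\big(\|r+Z_K/K\|^2-\|r\|^2\big).
\]
Since $r+Z_K/K=b-A\tilde x_K$, convexity of $\omega$ gives \eqref{avg}.
\end{proof}

\section{Worst-case instances}\label{sec5}

\subsection{The exact constants}
We prescribe the residuals and interpolate them by a maximum of affine functions, as is done in performance estimation \cite{thg}.

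\begin{theorem}\label{lowK}
For every $K\ge1$, the constants in Theorems \ref{thLB} and \ref{thB} are the smallest possible, even for $A=I$ on $\RR^2$ and $t=\mu=L=1$.
\end{theorem}
\begin{proof}
Let $\alpha_i=i/(2i-1)$ for $1\le i\le K$, and let $\alpha_{K+1}=1$. Put
\[
\xi_i=C_{i-1}+\alpha_i,\qquad\gamma_i=C_{i-1}+\alpha_i^2 .
\]
Then $\xi_1=\gamma_1=1$ and $\gamma_{i+1}-\gamma_i=\alpha_{i+1}^2-(1-\alpha_i)^2>0$. Induction on $l\le K$ gives $\sum_{i\le l}\xi_i=lC_l$ and $\sum_{i\le l}(\gamma_i+\xi_i^2)=l(C_l+C_l^2)$. Consequently,
\[
\psi_l(\xi,\gamma):=\sum_{i=1}^l\big(\gamma_i-\gamma+(\xi_i-\xi)^2\big)=l\big(C_l-\gamma+(\xi-C_l)^2\big).
\]
For $0\le l<i\le K+1$ and $\delta=C_{i-1}-C_l$, this gives
\begin{equation}\label{psi}
\psi_l(\xi_i,\gamma_i)=l\delta(2\alpha_i-1+\delta)\ge0,\qquad\text{with equality for }l=i-1.
\end{equation}

Fix $\kappa>1$ and a large $B$, and let $u(\xi,\gamma)=(\sqrt{B^2+\kappa\gamma-\xi^2},\,\xi)$. For $u=u(\xi,\gamma)$ and $u'=u(\xi',\gamma')$,
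\begin{equation}\label{uu}
2\ip{u'}{u'-u}\to\kappa(\gamma'-\gamma)+(\xi'-\xi)^2\qquad\text{as }B\to\infty.
\end{equation}
Set $r_k=u(\xi_{K+1-k},\gamma_{K+1-k})$ for $0\le k\le K$, and put $b=r_0$ and $x_k=b-r_k$. Define
\[
\varphi_k(x)=\sum_{p=1}^k\ip{r_p}{r_p-b+x},\qquad R=\max_{0\le k\le K}\varphi_k,\qquad\omega=R+\tfrac12\|\cdot\|^2 .
\]
We claim that $R(x_j)=\varphi_j(x_j)$ for all $j$ when $B$ is large. For $k<j$ we have $\varphi_j(x_j)-\varphi_k(x_j)=\sum_{k<p\le j}\ip{r_p}{r_p-r_j}\ge0$, because the norms $\|r_p\|$ decrease. For $k>j$, put $i=K+1-j$ and $l=K-k$. By \eqref{uu}, the quantity $2(\varphi_k(x_j)-\varphi_j(x_j))$ tends to
\[
\psi_{i-1}(\xi_i,\gamma_i)-\psi_l(\xi_i,\gamma_i)+(\kappa-1)\sum_{l<p<i}(\gamma_p-\gamma_i),
\]
which is negative by \eqref{psi}. This proves the claim.

It follows that $R\ge R(0)=0$ and $r_1+\dots+r_k\in\partial R(x_k)$. Adding $x_k=r_0-r_k$ gives $r_0+\dots+r_{k-1}\in\partial\omega(x_k)$. So the $x_k$ are both the Bregman iterates for $R$ and the LBreI iterates for $\omega$.

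Each point $z_\xi=b-u(\xi,1)$ has the same residual norm as $z_1=x_K$. All summands of $\varphi_K(z_\xi)$ are nonnegative, so $R(z_\xi)=\varphi_K(z_\xi)$. Letting $B\to\infty$ and then $\kappa\downarrow1$, we get
\[
2R(z_\xi)\to\psi_K(\xi,1)=K\big(C_K-1+(\xi-C_K)^2\big),\qquad\|z_\xi\|^2\to(\xi-C_K-1)^2 .
\]
For $K\ge2$ and $\xi=C_K$, this gives $R(x_K)/R(z_\xi)\to C_K$. For $K=1$, the constant $C_1=1$ is trivially optimal. For any $K\ge1$ and $\xi=C_K+\frac1{K+1}$,
\[
2\omega(x_K)\to C_K\big((K+1)C_K-K\big),\qquad2\omega(z_\xi)\to\frac K{K+1}\big((K+1)C_K-K\big).
\]
The quotient of these limits is $(1+\frac1K)C_K$.
\end{proof}

\subsection{Sparse recovery with Gaussian noise}

\begin{theorem}\label{lowl1}
For every $\varepsilon\in(0,\frac12)$ there is a sequence of instances of \eqref{model}, with the regularizer \eqref{aug}, the Euclidean norm and $m=3$, that has the following properties.
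\begin{enumerate}
\item[(i)] We have $\Lambda\to\infty$, and $\omega(x_\infty)\ge(\frac12-\varepsilon)\ln\Lambda\cdot\omega(\bar x)$ for every constant step-size $t\in(0,2/\|A\|^2)$.
\item[(ii)] Let $x_K$ be the first feasible iterate of the classical LBreI with $t=1/\|A\|^2$. Then $K\to\infty$ and $\omega(x_K)\ge(\frac12-\varepsilon)\ln K\cdot V(\|Ax_K-b\|)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Fix $q\in(\frac12,1)$, put $\kappa=2/(1-q)$, and let the integer $N$ tend to infinity. Implied constants depend only on $q$, and $\poly$ denotes a positive quantity bounded by $N^{O(1)}$. Put $B=N^4$ and $\lambda=q^{-N}e^{\sqrt N}$.

\emph{Step 1: a polygonal dual path.} Let $b=(B,0,0)$ and
\[
u(\rho,\xi)=\Big(\rho/B,\ \sqrt{\rho-\rho^2/B^2-\xi^2},\ \xi\Big),\qquad\text{so that }\ \|u\|^2=\ip bu=\rho .
\]
Set $u_0=b$, $u_j=u(N^6-\kappa j,\,j)$ for $1\le j\le N$, and $u_\circ=u(N^6-\kappa N,\,0)$. For $1\le i,j\le N$ we have, uniformly,
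\[
\|u_i-u_j\|^2=(1+o(1))(i-j)^2,\qquad\|u_\circ-u_j\|^2=j^2+o(1).
\]
Choose $\sigma^2=N^6-\kappa(N-\frac12)$, so that $\|u_\circ\|=\|u_N\|<\sigma<\|u_{N-1}\|$.

Let $[0,T]$ consist of consecutive intervals $I_0,\dots,I_N$, with $|I_0|=\lambda\sqrt N/B^2$ and $|I_j|=\lambda q^j$ for $j\ge1$. Each has length at least $e^{\sqrt N}$. Let $y(s)$ be the path with $y(0)=0$ and velocity $u_j$ on $I_j$. For $i\in\{1,\dots,N,\circ\}$, the function $g_i(s)=\ip{b-u_i}{y(s)}$ has on $I_j$ the slope
\[
\ip{b-u_i}{u_j}=\tfrac12\big(\|u_j\|^2-\|u_i\|^2+\|u_i-u_j\|^2\big).
\]
On $I_0$ this is $(1+o(1))B^2$. For $1\le i,j\le N$ and $l=j-i$, it is $\frac12((1+o(1))l^2-\kappa l)$. In particular, $g_i$ is constant on $I_i$; call this value $\lambda w_i$. We claim that
\begin{equation}\label{margin}
0\le g_i(s)\le\lambda w_i-\tfrac12\dist(s,I_i),\qquad1\le i\le N,\quad s\in[0,T].
\end{equation}
The lower bound holds because $g_i$ gains $(1+o(1))\lambda\sqrt N$ on $I_0$ and loses only $O(\lambda)$ afterwards. The upper bound holds before $I_i$, where all slopes exceed $1$. After $I_i$, the slope of $g_i(s)+s/2$ on $I_{i+l}$ is at most $\frac12P(l)$, where $P(l)=(1+\eta)l^2-\kappa l+1$ for some $\eta=o(1)$. The polynomial $P$ is negative at $l=1$ and changes sign once on $[1,\infty)$. Moreover,
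\[
\sum_{l\ge1}q^lP(l)=\frac q{1-q}\Big(1-\frac1{1-q}+o(1)\Big)<0 .
\]
So all partial sums of this series are negative, which proves \eqref{margin}.

The function $g_\circ$ is nondecreasing, with slope $\frac12(\kappa(N-j)+j^2+o(1))$ on $I_j$ for $j\ge1$. Put $w_\circ=g_\circ(T)/\lambda+1$. Summing slopes shows that all the $w_i$ lie between $1$ and $O(N^2)$, and that
\begin{equation}\label{ws}
w_{N-1},\,w_N=(1+o(1))\frac{qN^2}{2(1-q)},\qquad w_\circ=(1+o(1))\frac{q\kappa N}{2(1-q)} .
\end{equation}
Let $A$ have the $N+1$ columns $a_i=(b-u_i)/w_i$, and take $L=\|A\|^2$. Then $1\le\|a_i\|\le B/w_i$, and the point $w_ie_i$ has residual $u_i$.

\emph{Step 2: the iterates follow the path.} Both methods have the form \eqref{dual} with $0\le\tau_k\le2/L\le2$. Put $\zeta_0=0$ and $\zeta_j=w_ja_j/\|a_j\|^2$ for $1\le j\le N$. By \eqref{margin} and the choice of $w_\circ$, there is $\Delta$ with $3\le\Delta\le\poly$ and the following property. If $s\in I_j$ is at distance at least $\Delta$ from both ends of $I_j$, then
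\begin{equation}\label{exactflow}
\mathcal S_\lambda\big(A^T(y(s)+\zeta_j)\big)=w_je_j,\qquad\text{and hence}\qquad-\nabla F(y(s)+\zeta_j)=u_j,
\end{equation}
where $w_0e_0$ means $0$. Call such times regular.

Let $\Theta_k=\sum_{i<k}\tau_i$. While $\Theta_k\le T$, consider the error $\|y_k-y(\Theta_k)-\zeta_j\|$, where $j$ is the first index with $\Theta_k\in I_j$. If $\Theta_k$ is regular, step $k$ does not increase the error, by \eqref{exactflow} and Lemma \ref{lemconv}(i). Since $\|r_k\|\le B$, any other step increases it by at most $2B\tau_k$ plus the change in $\zeta_j$. These other steps have total length at most $(N+2)(2\Delta+2)$, and $j$ changes at most $N$ times. Hence
\begin{equation}\label{track}
\|y_k-y(\Theta_k)\|\le\poly\qquad\text{whenever }\Theta_k\le T.
\end{equation}
For these $k$, \eqref{margin} and \eqref{track} show that $x_k\ge0$ and that its $i$-th entry vanishes unless $\dist(\Theta_k,I_i)\le\poly$. Its entry with index $\circ$ vanishes as well. Thus $x_k$ belongs to the closed set $\mathcal C$ of nonnegative vectors supported in $\{j,j+1\}$ for some $1\le j<N$.

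\emph{Step 3: the methods stop before time $T$.} Suppose that the method has not stopped when $\Theta_k$ first passes the midpoint of $I_N$. Then $D_k(w_Ne_N)\le\poly$ by \eqref{twoside}, \eqref{exactflow} and \eqref{track}. In case (i), Lemma \ref{lemdesc}(iii) gives
\[
\sigma(\sigma-\|u_N\|)\sum_{i\ge k}\tau_i\le D_k(w_Ne_N).
\]
In case (ii), Lemma \ref{lemdesc}(ii) shows that every further step except the last decreases this distance by at least $\frac t2(\sigma^2-\|u_N\|^2)$. In both cases the remaining time is at most $\poly$, which is less than $|I_N|/2-2$. So the output $x$, which is $x_\infty$ or $x_K$, is a feasible point of $\mathcal C$.

\emph{Step 4: the ratio.} Let $x$ be supported in $\{j,j+1\}$. The slopes above show that $\ip{a_j}{u_{j+1}}<0$ and $\ip{a_{j+1}}{u_{j+1}}=0$. Hence $\ip{b-Ax}{u_{j+1}}\ge\|u_{j+1}\|^2$, and so $\|b-Ax\|\ge\|u_{j+1}\|$. Feasibility forces $j=N-1$. Since $\|Ax\|\ge B-\sigma$,
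\[
\omega(x)\ge\lambda\|x\|_1\ge\lambda(1-\sigma/B)\min\{w_{N-1},w_N\}.
\]
The point $w_\circ e_\circ$ has residual norm $\|u_N\|\le\|b-Ax\|$ and value $(1+o(1))\lambda w_\circ$. By \eqref{ws}, both ratios in the theorem are at least $(1+o(1))N(1-q)/2$.

Every feasible point has $\ell_1$ norm at least $1-\sigma/B$, so $\Lambda\le\lambda\cdot\poly$. Also $K\le T/t\le\lambda\cdot\poly$. Thus $\ln\Lambda$ and $\ln K$ are at most $(1+o(1))N\ln(1/q)$. Both tend to infinity by Theorems \ref{thLB} and \ref{thlim}. Since $(1-q)/\ln(1/q)\to1$ as $q\uparrow1$, it suffices to take $q$ close to $1$ and $N$ large.
\end{proof}

\subsection{Uniform noise, impulsive noise and the exact step-size}

\begin{theorem}\label{lowsqrt}
In each of the following cases there are instances of \eqref{model} with $m=n=2$ and arbitrarily large $\Lambda$ such that $\omega(x_\infty)/\omega(\bar x)\ge\sqrt\Lambda/12-1$.
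\begin{enumerate}
\item[(i)] The regularizer is \eqref{aug}, the norm is $\ell_\infty$ or $\ell_1$, and $t$ is any constant in $(0,2/\|A\|^2)$.
\item[(ii)] The function $\omega-\frac12\|\cdot\|^2$ is polyhedral, the norm is Euclidean, $A=I$, and the step-size is exact with $L=1$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Let $N\ge1$, $\lambda=2(N+1)^2$ and $\eta=(N\lambda)^{-1/2}$. Put
\[
A=\begin{pmatrix}1&2\\ \eta N&\eta\end{pmatrix},\qquad c=Ae_1 .
\]
First take $Q=c+\RR^2_+$. Then $x_k^*=\alpha_k(1,2)+\beta_k(N,1)$ with $\alpha_0=\beta_0=0$. As long as $\alpha_k+N\beta_k\le\lambda$, we have $x_k=(0,z_k)$, where
\[
z_k=(2\alpha_k+\beta_k-\lambda)_+,\qquad\alpha_{k+1}=\alpha_k+t(1-2z_k)_+,\qquad\beta_{k+1}=\beta_k+t\eta^2(N-z_k)_+ .
\]
We show that this recursion preserves the condition. Note that $t<\frac25$. Since $\alpha_k$ grows only when $z_k<\frac12$, we always have $\alpha_k\le\lambda/2+1$. Up to and including the first index with $z_k>0$, we have $\beta_k=\eta^2N\alpha_k\le1$. From that index on, $2\alpha_k>\lambda-1$, so $\beta_k$ grows only when $\beta_k<N+1$. Hence $\beta_k\le N+2$ always, and
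\[
\alpha_k+N\beta_k\le\lambda/2+(N+1)^2=\lambda.
\]
Therefore $x_\infty=(0,z)$, and feasibility forces $z\ge N$.

The iterates are bounded uniformly in $t$, by Lemma \ref{lemddz}. So they are unchanged if $Q$ is replaced by the $\ell_\infty$ ball $c+[0,2\sigma]^2$ with $\sigma$ large. The point $e_1$ is feasible, and every feasible point has $\ell_1$ norm at least $1$. Hence $\lambda\le\omega(\bar x)\le\lambda+\frac12$. The ratio is therefore at least $N$, while $\Lambda=8\lambda^2/\omega(\bar x)\le16(N+1)^2$. Rotating $A$ and $Q$ by $\pi/4$ leaves $f$ unchanged and turns $Q$ into an $\ell_1$ ball.

(ii) Let $b=(2,0)$, $\sigma=1$ and $N\ge1$. For $x=(u,v)$, put
\[
\omega(x)=\big(N(u-1)+1\big)_++\tfrac34(u-v)_++\tfrac12\|x\|^2 .
\]
We have $x_0=0$ and $\nabla f(x_0)=(-1,0)$. The point $x_1=(1,\frac34)$ lies on the cutting line $u=1$, and $\nabla\omega(x_1)=(N+\frac74,0)$. So it is the first iterate, with $t_0=N+\frac74$. Next, let $x_2=\mathcal P_Q(x_1)=(\frac65,\frac35)$. Then
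\[
\nabla\omega(x_1)-\nabla\omega(x_2)=x_1-x_2=\nabla f(x_1).
\]
Thus $t_1=1$ is exact, $x_2$ is the second iterate, and $x_\infty=x_2$. Now $\omega(x_2)\ge N/5$ and $1\le\omega(\bar x)\le\omega(e_1)=\frac94$. Condition \eqref{M} holds with $M=N+2$. So the ratio is at least $4N/45$, while $\sqrt\Lambda\le N+2$.
\end{proof}

In the last example $t_0>\mu/L$. In fact, the Lipschitz continuity of $\nabla\omega^*$ shows that an exact step-size at a nonoptimal point is always at least $\mu/L$. The opposite inequality is stated in \cite[Theorem 3.1]{ddz}. The results quoted in Lemma \ref{lemddz} do not depend on it.

\section{Conclusion}
On noisy data, LBreI is an approximation algorithm for the constrained model, with guarantees that hold for every matrix. After $K$ classical steps its ratio is exactly $(1+\frac1K)C_K$ in the worst case. For the limit of the cut-and-project method, the ratio grows like $\frac12\ln\Lambda$ with Gaussian noise and a constant step-size. It grows like $\sqrt\Lambda$ with uniform or impulsive noise, or with the exact step-size. Our instance for the exact step-size uses a polyhedral term other than the $\ell_1$ norm. The worst case of that rule for \eqref{aug} with Gaussian noise remains open, as does the worst case of the dynamic step-size of \cite{lsw}.

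\end{document}
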